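# Sharp bounds on the signal lost by the modified Hoeffding measure for discrete and multivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's measure $D$ and the modified Hoeffding measure $\omega$ integrate the same squared discrepancy, the first against the joint law and the second against the product of the two marginal laws. The modification can gain signal, and it has been recommended for screening with discrete variables, grouped predictors and multivariate responses. In this paper, we determine how much signal it can lose. For every distribution, $D\le C\omega^{\alpha}$, where $\alpha=3/4$ for two scalars, $\alpha=2/3$ for a scalar and a vector, and $\alpha=1/2$ for two vectors of any dimensions. Each exponent is best possible, the first for $3\times3$ tables and the other two for smooth positive densities. The constant is absolute in the first two cases. For two $d$-dimensional vectors, its best value grows exponentially in $d$. We then consider $n$ observations on $p$ predictors, where each variable has a fixed dimension and the inactive predictors are independent of the response. Screening by $D$ separates the active predictors once their Hoeffding measures exceed a constant times $\log p/n$. For screening by $\omega$, when $p\to\infty$ and $\log p=o(n)$, the worst-case requirement is of exact order $(\log p/n)^{\alpha}$.

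**AMS 2000 subject classifications:** 62H20, 62G20, 60E15, 47B10.

**Keywords and phrases:** Feature screening, Hoeffding measure, Multivariate response, Ranking consistency property, Schatten norm, Ties.

## 1. INTRODUCTION

When the predictors far outnumber the observations, it is common to rank them by a marginal utility and to discard all but the leading ones. This strategy was introduced by [7] for linear models. Several utilities that need no regression model have followed. [21] used correlations with indicator functions of the response, [14] used the distance correlation, and [4] used a mean-variance index. [20] worked with a weighted form of the Blum–Kiefer–Rosenblatt coefficient.

[19] proposed the procedure ROM-SIS, whose utility is a modified Hoeffding measure $\omega$. Their motivation was that the original measure $D$ of [10] can vanish for dependent variables; see also [18] and [6]. The modification replaces the joint law, as the integrating measure, by the product of the marginal laws. For two scalars this gives the coefficient associated with [3], which vanishes only under independence [17]. [19] recommended the same formula for discrete variables, grouped predictors and multivariate responses. In their experiment with a bivariate response, it outperformed the unmodified statistic.

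The existing theory gives little reason to distinguish the two measures on grounds other than consistency. [5] proved rate optimality of tests based on either measure against sparse Gaussian alternatives, and [15] did so for families of local alternatives. For continuous scalar variables, the Bergsma–Dassios sign covariance equals $12D+24\omega$ [18, 5]. For arbitrary bivariate laws, [9] bounded the sign covariance from below by a multiple of $\omega$, and [2] obtained stronger bounds involving both $\omega$ and $D$. For random vectors, [17] placed such integrals in a common framework and studied their consistency.

These results leave a natural question open. The product law may give very little weight to the region where the observations fall, so can the modification lose a signal that $D$ detects? If so, how much can it lose? To our knowledge, sharp bounds on $D$ in terms of $\omega$ have not been published for data with ties or for random vectors.

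In this paper, we find the sharp exponent for every pair of dimensions, with no assumption on the distribution. Table 1 summarizes the answer. Only three exponents occur. In particular, the exponent for two vectors of any dimensions is the same as that for two bivariate vectors. We prove this by writing the discrepancy through iterated triangular truncations of rank-one matrices. The case of two scalars needs a different argument, based on random quantile grids.

*Table 1. The sharp exponent in $D\le C\omega^\alpha$, and the order of the worst-case sample size for ROM-SIS when every active predictor has Hoeffding measure at least $D_0$ (in the setting of Section 3.2). For the unmodified statistic, order $D_0^{-1}\log p$ suffices in all three cases.*

| Variables | $\alpha$ | Sample size for ROM-SIS |
|---|---|---|
| two scalars, ties allowed | $3/4$ | $D_0^{-4/3}\log p$ |
| a scalar and a vector | $2/3$ | $D_0^{-3/2}\log p$ |
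| two vectors | $1/2$ | $D_0^{-2}\log p$ |

Section 2 recalls the two measures and the screening procedures. Section 3 states the comparison theorems and their consequences for screening. Section 4 gives the extremal examples. The proofs are collected in the Appendix.

## 2. THE TWO MEASURES AND THEIR SCREENING PROCEDURES

### 2.1 Hoeffding measure and its modification

Let $X\in\mathbb R^a$ and $Y\in\mathbb R^b$ have an arbitrary joint law. Inequalities between vectors are understood coordinatewise. Put
$$\Delta(x,y)=F_{X,Y}(x,y)-F_X(x)F_Y(y)=\operatorname{Cov}\{I(X\le x),I(Y\le y)\}.$$

**Definition 2.1.** *The Hoeffding measure and the modified Hoeffding measure are*
$$D=\int\Delta(x,y)^2\,dF_{X,Y}(x,y),\qquad \omega=\int\Delta(x,y)^2\,dF_X(x)\,dF_Y(y).$$
*For a random sample of size $n$, we write $\widehat\Delta$, $\widehat D$ and $\widehat\omega$ for the values of $\Delta$, $D$ and $\omega$ at the empirical law.*

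**Remark 2.1.** For vectors, $\omega=0$ does not imply independence. If $X$ is uniform on $[0,1]$ and $Y=(X,-X)$, then $F_Y(Y)=0$ almost surely, so $\omega=0$. Thus even the implication from $\omega=0$ to $D=0$ cannot be obtained through independence.

**Definition 2.2.** *The comparison exponent is*
$$\alpha=\alpha(a,b)=\begin{cases}3/4,&a=b=1,\\ 2/3,&\min(a,b)=1<\max(a,b),\\ 1/2,&\min(a,b)\ge2.\end{cases}$$

We shall also use the functions $S_X(x)=P(X\ge x)$ and $S_Y(y)=P(Y\ge y)$.

### 2.2 Screening procedures

Let $Y\in\mathbb R^b$ be the response and let $X_1,\dots,X_p\in\mathbb R^a$ be the predictors, so that $a>1$ corresponds to grouped predictors. We observe $n$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$. The indices are divided into an active set $\mathcal A$ and an inactive set $\mathcal I$. A subscript $k$ indicates a quantity computed for the pair $(X_k,Y)$.

ROM-SIS ranks the predictors by $\widehat\omega_k$. We compare it with the procedure that ranks them by $\widehat D_k$, which is labelled BKR in the simulations of [19].

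## 3. THEORETICAL PROPERTIES

We first compare the population measures and then turn to the rankings.

### 3.1 Comparison property

Both measures are symmetric in $X$ and $Y$, so the first theorem is stated for $a\le b$.

**Theorem 3.1 (Comparison property).** *There is an absolute constant $C$ such that the following statements hold for all $1\le a\le b$ and every law of $(X,Y)$ on $\mathbb R^a\times\mathbb R^b$.*

*(i) If $a=b=1$, then $D\le C\omega^{3/4}$.*

*(ii) If $a=1$, then $D\le(3\omega)^{2/3}$.*

*(iii) In all cases, $D\le(Cb/a)^{a+1}\,\omega^{1/2}$.*

The theorem applies to empirical laws, so the same inequalities hold between $\widehat D$ and $\widehat\omega$ for every data set.

**Theorem 3.2 (Sharpness).** *(i) There is an absolute constant $c_0>0$ such that, for all $a,b\ge1$ and $0<t\le1$, some law on $\mathbb R^a\times\mathbb R^b$ satisfies*
$$\omega\le t,\qquad D\ge c_0t^{\alpha(a,b)},\qquad \operatorname{Var}S_X(X)\ge c_0,\qquad \operatorname{Var}S_Y(Y)\ge c_0.$$
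*The law can be taken to be a $3\times3$ table if $a=b=1$, and to have a smooth positive density otherwise.*

*(ii) Let $C^*(a,b)$ be the supremum of $D/\omega^{1/2}$ over all laws with $\omega>0$. For $66\le a\le b$,*
$$2^{\lfloor(a-2)/64\rfloor-3}\le C^*(a,b)\le(Cb/a)^{a+1}.$$
*In particular, $\log C^*(d,d)$ is of exact order $d$ as $d\to\infty$.*

The variance bounds in (i) say that the marginal laws do not degenerate as $t\to0$. They are needed for Theorem 3.4.

**Remark 3.1.** The exponent $1/2$ depends on keeping the laws of $X$ and $Y$ intact in the integrating measure. If one integrates against the product of all the univariate margins, as in the coefficient $R$ of [17], then no positive exponent works in all dimensions; see Example 5.

**Remark 3.2.** The example for the exponent $3/4$ has ties in both variables, and we do not claim sharpness for scalars with a continuous margin. We also do not determine the order of $\log C^*(a,b)$ when $b/a$ is unbounded.

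### 3.2 Ranking consistency property

In this subsection $a$ and $b$ are fixed, $n,p\ge2$, and $t_n=\log p/n$. We use the following condition.

(C1) $X_k$ is independent of $Y$ for every $k\in\mathcal I$.

No other restriction is placed on the dependence among the predictors.

**Theorem 3.3 (Ranking consistency property).** *There is a constant $L$, depending only on $a$ and $b$, such that the following statements hold under (C1).*

*(i) If $\min_{k\in\mathcal A}D_k\ge Lt_n$, then*
$$P\Big(\min_{k\in\mathcal A}\widehat D_k>\max_{k\in\mathcal I}\widehat D_k\Big)\ge1-2/p.$$

*(ii) If $\min_{k\in\mathcal A}D_k\ge Lt_n^{\alpha}$, then*
$$P\Big(\min_{k\in\mathcal A}\widehat\omega_k>\max_{k\in\mathcal I}\widehat\omega_k\Big)\ge1-2/p.$$

The next theorem shows that the stronger requirement in (ii) has the correct order.

**Theorem 3.4 (Failure below the threshold).** *Let $0<\gamma<1$, and suppose that $p\to\infty$ and $t_n\to0$ as $n\to\infty$. There are a constant $c>0$ and a sequence of models with $\mathcal A=\{1\}$ in which $X_2,\dots,X_p$ are independent copies of $X_1$, independent of $(X_1,Y)$, and $D_1\ge ct_n^\alpha$ for large $n$, such that with probability tending to one*
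$$\widehat D_1>\max_{k\ge2}\widehat D_k\qquad\text{and}\qquad \#\{k:\widehat\omega_k>\widehat\omega_1\}\ge p^{1-\gamma}.$$
*If $a+b\ge3$, the models can be taken to have smooth positive densities.*

In these models, ROM-SIS discards the only active predictor even if it retains $p^{1-\gamma}$ predictors, while the unmodified statistic ranks that predictor first. All predictors have the same law, so dividing $\widehat\omega_k$ by a constant determined by the marginal laws does not help.

**Remark 3.3.** These are worst-case results, and they do not conflict with the simulations of [19]. Neither procedure dominates the other, since $D=0<\omega$ is possible.

## 4. EXAMPLES

All values in this section are exact. We repeatedly use the fact that $\Delta(x,y)=0$ whenever $F_X(x)=0$ or $F_Y(y)=0$.

**Example 1.** (Two ordinal variables): Let $0<\epsilon\le1/4$, $\pi=(\epsilon,\frac12-\epsilon,\frac12)$ and $e=(1,-1,0)$. Define
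$$P(X=i,Y=j)=\pi_i\pi_j+\frac{\epsilon}{4}e_ie_j,\qquad i,j\in\{1,2,3\}.$$
The entries are nonnegative and both margins equal $\pi$. We have $\Delta(1,1)=\epsilon/4$, and $\Delta$ vanishes in the other eight cells. Hence
$$\omega=\frac{\epsilon^4}{16},\qquad D=\frac{\epsilon^2}{16}\Big(\epsilon^2+\frac\epsilon4\Big)\ge\frac18\,\omega^{3/4}.$$
Each of $S_X(X)$ and $S_Y(Y)$ equals $1/2$ with probability $1/2$ and is at least $3/4$ otherwise.

**Example 2.** (A bivariate response): Let $h=1/N$ for a positive integer $N$. Divide $[0,1]$ into $N$ equal intervals, and let $\rho$ reflect each interval about its midpoint. Put $\ell(t)=(t,-t)$ and $q(s)=(1+s,-s)$. Let $X$ be uniform on $[0,1]$. Given $X$, let $Y$ equal
$$\ell(X),\qquad \ell(1+\rho(X))\qquad\text{or}\qquad q(X),$$
each with probability $1/3$.

We have $F_Y(\ell(t))=0$. Moreover, $\ell(t)\le q(s)$ exactly when $s\le t\le1+s$, and distinct points $q(s)$ are incomparable. Thus $F_Y(q(s))=1/3$ and
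$$\Delta(x,q(s))=\tfrac13\big[P\{X\le x,\rho(X)\le s\}-\min(x,s)\big],\qquad x,s\in[0,1].$$
This vanishes if $x$ and $s$ lie in different intervals. If $x=h(j+u)$ and $s=h(j+v)$ with $j$ an integer and $u,v\in[0,1]$, it equals $-\frac h3\min(u,v,1-u,1-v)$. The square of this minimum has mean $1/12$ along the diagonal and mean $1/24$ over the unit square. Therefore
$$D=\frac{h^2}{324},\qquad \omega=\frac{h^3}{648}.$$
The marginal laws do not depend on $h$. The variables $S_X(X)$ and $S_Y(Y)$ are nondegenerate, since $S_X(x)=1-x$ and $S_Y(\ell(t))=\min(t,2-t)/3$.

**Example 3.** (A grouped predictor and a bivariate response): With $u$ ranging over $[0,1]$, define the segments
$$\Gamma_0=\{(u,-u)\},\qquad \Gamma_1=\{(2+u,2-u)\},$$
$$\Gamma_2=\{(4+u,-4-u)\},\qquad \Gamma_3=\{(6+u,-7+u)\}.$$
Every point of $\Gamma_0$ lies below every point of $\Gamma_1$, and no other points from different segments are comparable. Let $T$ take the values $0,1,2$ with probabilities $\frac12,\epsilon,\frac12-\epsilon$, where $0<\epsilon\le1/2$. Given $T$, let $X$ and $Y$ be independent and uniform on $\Gamma_T\cup\Gamma_3$.

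Then $\Delta(x,y)$ is the covariance of $P(X\le x\mid T)$ and $P(Y\le y\mid T)$. For $x\in\Gamma_1$ we have $P(X\le x\mid T)=I(T=0)/2$. For $x$ on any other segment, this conditional probability does not depend on $T$. So $\Delta=1/16$ on $\Gamma_1\times\Gamma_1$, and $\Delta=0$ on the other products of segments. It follows that
$$D=\frac{\epsilon}{1024},\qquad \omega=\frac{\epsilon^2}{1024}.$$
Given the event $X\in\Gamma_3$, which has probability $1/2$, the variable $S_X(X)$ is uniform on $[0,1/2]$. The same holds for $Y$.

**Example 4.** (Large groups): This example combines a tensor power with the usual parity construction. Let $Z$ be an $m\times r$ array of independent symmetric signs. Let $(\sigma_1,\dots,\sigma_m)$ be an independent sign vector, uniform subject to $\prod_l\sigma_l=1$, and put $Z'_{lk}=\sigma_lZ_{lk}$. For $s\in\{1,\dots,r\}^m$, let $z(s)$ be the array with $-1$ in the positions $(l,s_l)$ and $+1$ elsewhere. The product of the $\sigma_l$ over a nonempty proper subset has mean zero. Hence
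$$P\{Z\le z(s),Z'\le z(s')\}=E\prod_{l=1}^m\frac{1+\sigma_lI(s_l=s'_l)}4=4^{-m}\{1+I(s=s')\},$$
and each of the two events has probability $2^{-m}$.

Take $T$ uniform on $\{1,\dots,r\}^m$, $U$ and $U'$ uniform on $[0,1]$, and two fair coins, all independent of each other and of $(Z,Z')$. According to the two coins, set
$$X=(Z,U,-U)\quad\text{or}\quad(z(T),2+U,2-U),$$
$$Y=(Z',U',-U')\quad\text{or}\quad(z(T),2+U',2-U').$$
Both vectors have dimension $mr+2$. The marginal distribution functions vanish at points of the first kind. At two points of the second kind with labels $s$ and $s'$, we get $\Delta=4^{-m-1}I(s=s')$. Thus
$$D=\tfrac14\,16^{-m-1},\qquad \omega=r^{-m}D.$$
For $r=64$ this gives $D/\omega^{1/2}=2^{m-3}$. For $m=1$ and $r\to\infty$, it shows that $\omega$ can tend to zero with $D$ fixed when both dimensions grow.

**Example 5.** (The product of all univariate margins): Let $R$ be the integral of $\Delta^2$ against the product of the $a+b$ univariate margins. Take $h=1/N$, let $J$ be uniform on $\{0,\dots,N-1\}$, and let $U$ be an independent uniform point of $[0,1]^a$. Let $X$ have coordinates $h(J+U_l)$. Let $Y\in\{0,1\}$ be the parity of the number of $U_l$ exceeding $1/2$. With $\Lambda(u)=\max\{0,\min(u,1-u)\}$, we have $\Delta(x,1)=0$ and
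$$\Delta(x,0)=\frac h2\sum_{j=0}^{N-1}\prod_{l=1}^a\Lambda(x_l/h-j).$$
Hence $D=\omega=12^{-a}h^2/8$, whereas $R=h^{a-1}D$. An inequality $D\le C_aR^\beta$ therefore forces $\beta\le2/(a+1)$.

## APPENDIX A. PROOFS

It suffices to prove Theorem 3.1 for finitely supported laws. Indeed, for a sample from any law, $\sup|\widehat\Delta-\Delta|\to0$ almost surely by the Glivenko–Cantelli theorem. The strong laws for means and for U-statistics then give $\widehat D\to D$ and $\widehat\omega\to\omega$. For a finitely supported law, $\omega=0$ implies $D=0$, so we may also assume that $\omega>0$.

For scalar $X$, define $x(u)=\min\{x:F_X(x)\ge u\}$ for $0<u\le1$. Put $x(u)=-\infty$ for $u\le0$ and $x(u)=+\infty$ for $u>1$. Define $y(u)$ likewise for scalar $Y$. Note that $\Delta$ vanishes when either argument is infinite.

*Proof of Theorem 3.1(i).* Let $\mu$ be the joint law, let $\nu$ be $\mu$ minus the product of its margins, and put $\delta=\omega^{1/4}<1$. We use two properties of quantiles, together with their analogues for $Y$. First,
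$$P\{x(u)<X<x(u')\}\le u'-u,\qquad u\le u'.\tag{A.1}$$
Second, if $\xi$ is uniform on $[0,1]$, $s>0$, and $g\ge0$ vanishes at $\pm\infty$, then
$$E\sum_{i\in\mathbb Z}g\big(x((i+\xi)s)\big)=\frac1s\int g\,dF_X.\tag{A.2}$$

Take independent uniform variables $\xi,\zeta$ on $[0,1]$, and put
$$x_i=x((i+\xi)\delta),\qquad y_j=y((j+\zeta)\delta),\qquad m_{ij}=\mu\big((x_i,x_{i+1})\times(y_j,y_{j+1})\big).$$
By (A.1), each of these open intervals has marginal probability at most $\delta$. In particular, $m_{ij}\le\delta$. Expectations in this proof refer to the auxiliary random variables.

*Step 1: reduction to the open cells.* The cells $Q_{ij}=[x_i,x_{i+1})\times[y_j,y_{j+1})$ partition the plane. For $(x,y)\in Q_{ij}$,
$$\Delta(x,y)=\Delta(x_i,y)+\Delta(x,y_j)-\Delta(x_i,y_j)+\nu\big((x_i,x]\times(y_j,y]\big).$$
The last term vanishes outside the open cell. Inside it, its absolute value is at most $\max(m_{ij},\delta^2)$. Define
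$$T_1=\sum_i\int\Delta(x_i,y)^2dF_Y(y),\qquad T_2=\sum_j\int\Delta(x,y_j)^2dF_X(x),\qquad T_3=\sum_{i,j}\Delta(x_i,y_j)^2.$$
We have $\mu(Q_{ij})\le P(X=x_i)+\delta$, and the points $x_i$ with $x_i<x_{i+1}$ are distinct. Hence
$$\sum_{i,j}\Delta(x_i,y_j)^2\mu(Q_{ij})\le T_2+\delta T_3.$$
Squaring the decomposition and integrating against $\mu$ gives
$$D/4\le T_1+2T_2+\delta T_3+\delta^4+\sum_{i,j}m_{ij}^3.$$
By (A.2), $ET_1=ET_2=\delta ET_3=\omega/\delta=\delta^3$. Thus
$$D\le20\,\delta^3+4E\sum_{i,j}m_{ij}^3.\tag{A.3}$$

*Step 2: counting heavy cells.* Fix $r\in\{2,4,8,\dots\}$ and put $m=\delta/r^3$. Call $(i,j)$ heavy if $m_{ij}>m$, and let $N_r$ be the number of heavy pairs. We claim that
$$EN_r\le336\,r^8.\tag{A.4}$$

Let $\iota$ be independent and uniform on $\{0,\dots,r-1\}$. Let block $l$ consist of the indices $j$ with $lr+\iota\le j<(l+1)r+\iota$. Put $\tilde y_l=y_{lr+\iota}$ and $J_l=(\tilde y_l,\tilde y_{l+1}]$. Then $(y_j,y_{j+1})\subset J_l$ for each $j$ in block $l$. Since $(\iota+\zeta)/r$ is uniform on $[0,1]$, formula (A.2) applies to the points $\tilde y_l$ with $s=r\delta$.

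Call block $l$ long if $P(Y\in J_l)>1/(4r^3)$, and short otherwise. There are at most $4r^3$ long blocks, and they contain at most $4r^4$ indices. Form long and short blocks of the indices $i$ in the same way, using an independent offset. At most $16r^8$ pairs have both indices in long blocks.

We next count the heavy pairs for which $j$ is in a short block. Let
$$H=\{i:P(x_i<X<x_{i+1})>m\}.$$
Every heavy pair has $i\in H$. Take a further independent uniform variable $\vartheta$ on $[0,1]$, and for $i\in H$ put
$$u_i=P(X<x_{i+1}),\qquad x'_i=x(u_i-\vartheta m/4).$$
The interval $[u_i-m/4,u_i]$ lies in $(F_X(x_i),u_i]$, so these intervals are disjoint. As the support is finite, $x_i<x_i'<x_{i+1}$. We also have $P(x'_i<X<x_{i+1})\le m/4$. By disjointness, for every $y$,
$$E_\vartheta\sum_{i\in H}\Delta(x'_i,y)^2\le\frac4m\int\Delta(x,y)^2dF_X(x).\tag{A.5}$$

Suppose that a short block $l$ contains exactly $n_{il}\ge1$ indices $j$ for which $(i,j)$ is heavy. The rectangle $(x_i,x_i']\times J_l$ has $\mu$-measure at least $n_{il}m-m/4$. Its product measure is at most $\delta/(4r^3)=m/4$. Its $\nu$-measure is therefore at least $n_{il}m/2$, and
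$$n_{il}\le\frac4{m^2}\,\nu\big((x_i,x'_i]\times J_l\big)^2.$$
The $\nu$-measure of a rectangle is the alternating sum of $\Delta$ over its four corners. Summing over $i\in H$ and the short blocks, and using (A.2) and (A.5), we obtain
$$
\begin{aligned}
E\sum_{i,l}n_{il}&\le\frac{32}{m^2}\,E\sum_{i\in H}\sum_{l\in\mathbb Z}\big\{\Delta(x_i,\tilde y_l)^2+\Delta(x'_i,\tilde y_l)^2\big\}\\
&\le\frac{32}{m^2}\cdot\frac{\omega}{r\delta}\Big(\frac1\delta+\frac4m\Big)\le\frac{160\,\omega}{r\delta m^3}=160\,r^8.
\end{aligned}
$$
By symmetry, the same bound holds for the heavy pairs with $i$ in a short block. Adding the three counts proves (A.4).

*Step 3: summation.* Each positive $m_{ij}$ lies in $(\delta/r^3,8\delta/r^3]$ for some $r\in\{2,4,8,\dots\}$. Hence
$$E\sum_{i,j}m_{ij}^3\le\sum_r336\,r^8\,(8\delta/r^3)^3=336\cdot512\,\delta^3.$$
Since $\delta^3=\omega^{3/4}$, the assertion follows from (A.3). □

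*Proof of Theorem 3.1(ii).* For each fixed $y$, we use the classical argument that compares the Kolmogorov and Cramér–von Mises distances. For $x'\le x$,
$$|\Delta(x,y)-\Delta(x',y)|\le F_X(x)-F_X(x').$$
Put $h=|\Delta(x,y)|$, so that $h\le F_X(x)$. If $F_X(x)-h<u\le F_X(x)$, then $x(u)\le x$ and $F_X(x(u))\ge u$. Therefore $|\Delta(x(u),y)|\ge h-\{F_X(x)-u\}$. Squaring and integrating over $u$ gives
$$|\Delta(x,y)|^3\le3\int\Delta(x',y)^2dF_X(x').$$
Thus $E|\Delta(X,Y)|^3\le3\omega$, and Jensen's inequality completes the proof. □

For part (iii) we need two lemmas. For a matrix $M$ and $q>0$, let $\|M\|_q$ be the $\ell^q$ norm, or quasi-norm, of its singular values. We use Hölder's inequality $\|M_1M_2\|_r\le\|M_1\|_{q_1}\|M_2\|_{q_2}$ for $1/r=1/q_1+1/q_2$. By Horn's inequality it holds for all positive exponents. See [16] for Horn's inequality and for interpolation of these norms.

**Lemma A.1 (Matsaev's theorem; see [8, Chapter III]).** *For $1<q\le2$, let $K_q$ be the least constant such that*
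$$\|(M_{ij}I(i\le j))\|_q\le K_q\|M\|_q$$
*for all complex square matrices of all sizes. Then $K_q\le C_1/(q-1)$ for an absolute constant $C_1$.*

Clearly $K_q\ge1$ and $K_2=1$. Interpolation gives
$$K_q\le K_{4/3}^{\,4(1/q-1/2)},\qquad 4/3\le q\le2.\tag{A.6}$$
Triangular truncation between two different $L^2$ spaces is treated in [1]. The next lemma iterates its finite-dimensional form.

**Lemma A.2.** *Let $z_1,\dots,z_N,x_1,\dots,x_{N'}\in\mathbb R^d$, and let $(w_i)$ and $(v_j)$ be probability vectors of lengths $N$ and $N'$. For $1<q\le2$,*
$$\big\|\big(\sqrt{w_iv_j}\,I(z_i\le x_j)\big)\big\|_q\le K_q^d.$$

*Proof.* The matrix $(\sqrt{w_iv_j})$ has rank one and norm one. It suffices to show that, for each coordinate $l$, entrywise multiplication by $I(z_{il}\le x_{jl})$ increases the norm of any $N\times N'$ matrix by a factor of at most $K_q$.

List the $N+N'$ numbers $z_{il},x_{jl}$ in increasing order, placing the $z$'s first in case of ties. Embed the matrix in a square matrix of size $N+N'$, with row $i$ in the position of $z_{il}$, column $j$ in the position of $x_{jl}$, and zeros elsewhere. This preserves the nonzero singular values. The multiplication becomes triangular truncation, so Lemma A.1 applies. □

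*Proof of Theorem 3.1(iii).* Let the law have support points $(x_i,y_i)$ with probabilities $w_i$. Put $\eta=a/(8b)\le1/8$, and define
$$1/q_1=1-\eta,\qquad 1/q_2=\tfrac12+2\eta,\qquad 1/r=\tfrac32+\eta.$$
By Lemma A.1 and (A.6),
$$\kappa:=K_{q_1}^aK_{q_2}^b\le(C_1/\eta)^aK_{4/3}^{8\eta b}=(C_1K_{4/3}/\eta)^a.\tag{A.7}$$

Fix $0<h\le1$. Let $G=\{j:\Delta(x_j,y_j)>h\}$ and $\epsilon=\sum_{j\in G}w_j$, and suppose that $\epsilon>0$. Put $v_j=w_j/\epsilon$ for $j\in G$, and define
$$M=\big(\sqrt{v_jv_k}\,\Delta(x_j,y_k)\big)_{j,k\in G}.$$
The trace of $M$ is an average under the joint law, while its squared entries are weighted by the product law. Precisely,
$$h\le\operatorname{tr}M\le\|M\|_1,\qquad \|M\|_2\le\omega^{1/2}/\epsilon.\tag{A.8}$$

For all $i$ and for $j\in G$, let
$$A_{ij}=\sqrt{w_iv_j}\,I(x_i\le x_j),\qquad B_{ij}=\sqrt{w_iv_j}\,I(y_i\le y_j).$$
Let $\Pi$ be the orthogonal projection onto the complement of the unit vector $(\sqrt{w_i})$. Since $\Delta$ is a covariance of indicators, $M=A^{T}\Pi B$. Lemma A.2 and Hölder's inequality give $\|M\|_r\le\kappa$.

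Let $\theta=(\frac12+\eta)/(1+\eta)$, so that $1=\theta/2+(1-\theta)/r$. Applying Hölder's inequality to the sequence of singular values and using (A.8), we get
$$h\le\|M\|_2^\theta\,\|M\|_r^{1-\theta}\le(\omega^{1/2}/\epsilon)^\theta\kappa^{1-\theta}.$$
Since $1/\theta\le2-\eta$, $\kappa\ge1$ and $h\le1$, this yields $\epsilon\le\kappa\,\omega^{1/2}h^{\eta-2}$. The same argument applies to $-\Delta$. Therefore
$$P\{|\Delta(X,Y)|>h\}\le2\kappa\,\omega^{1/2}h^{\eta-2},$$
and
$$D=\int_0^12h\,P\{|\Delta(X,Y)|>h\}\,dh\le\frac{4\kappa}{\eta}\,\omega^{1/2}.$$
The assertion follows from (A.7). □

*Proof of Theorem 3.2.* By symmetry, assume that $a\le b$. Repeating a coordinate of $X$ or $Y$ changes none of $D$, $\omega$, $S_X(X)$ and $S_Y(Y)$. We may therefore use Example 1 if $a=b=1$, Example 2 if $a=1<b$, and Example 3 if $a\ge2$.

In each example, the parameter can be chosen so that $c't\le\omega\le t/2$, with an absolute constant $c'>0$. The ratio $D/\omega^\alpha$ and the two variances are bounded below by positive absolute constants. This proves the inequalities in (i).

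To obtain a smooth positive density in Examples 2 and 3, add independent $N(0,s^2)$ noise to all $a+b$ coordinates and let $s\to0$. Each coordinate of the limit has a continuous distribution. Hence the limiting distribution and survival functions are continuous, and weak convergence implies their uniform convergence. It follows that $D$, $\omega$ and the two variances converge. For small $s$, the inequalities hold with a smaller absolute constant $c_0$.

The lower bound in (ii) follows from Example 4 with $r=64$ and $m=\lfloor(a-2)/64\rfloor$. The upper bound is Theorem 3.1(iii). □

The screening results use the following known inequalities.

**Lemma A.3 (Kiefer's inequality [12]).** *For each $d$ there is a constant $C_d$ such that, for every distribution function $F$ on $\mathbb R^d$, every $n$ and every $u>0$,*
$$P(\sup|\widehat F-F|>u)\le C_d\exp(-nu^2).$$

**Lemma A.4 ([13, inequality (4.2)]).** *There is an absolute constant $K_0$ with the following property. Let $\varepsilon_i$ be independent symmetric signs, let $c_i$ be real numbers, and put $v=\sum c_i^2>0$. If $u\ge K_0\sqrt v$ and $u\max_i|c_i|\le v/K_0$, then*
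$$P\Big(\sum\varepsilon_ic_i>u\Big)\ge\exp(-K_0u^2/v).$$

*Proof of Theorem 3.3.* Put $e_k=\sup|\widehat\Delta_k-\Delta_k|$. This is at most $3\sup|\widehat F_{X_k,Y}-F_{X_k,Y}|$. By Lemma A.3, there is $L_0=L_0(a,b)$ such that
$$P(e_k^2>L_0t_n)\le p^{-2}.\tag{A.9}$$
For $k\in\mathcal I$ we have $\Delta_k=0$, so both $\widehat D_k$ and $\widehat\omega_k$ are at most $e_k^2$.

For $k\in\mathcal A$, define
$$V_k=\frac1n\sum_i\Delta_k(X_{ik},Y_i)^2,\qquad U_k=\frac1{n(n-1)}\sum_{i\ne j}\Delta_k(X_{ik},Y_j)^2.$$
Their means are $D_k$ and $\omega_k$. The triangle inequality in the empirical $L^2$ norms gives
$$\widehat D_k^{1/2}\ge V_k^{1/2}-e_k,\qquad (U_k/2)^{1/2}-e_k\le\widehat\omega_k^{1/2}\le(U_k+1/n)^{1/2}+e_k.\tag{A.10}$$

The summands lie in $[0,1]$, so Chernoff's lower-tail bound applies to $V_k$. It also applies to $U_k$, through the representation in [11, Section 5] as an average of means of $\lfloor n/2\rfloor\ge n/3$ independent terms. Thus
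$$P(V_k\le D_k/2)\le e^{-nD_k/8},\qquad P(U_k\le\omega_k/2)\le e^{-n\omega_k/24}.\tag{A.11}$$

Let $L_1=\max(17L_0,48)$, and suppose that $D_k\ge L_1t_n$ for all $k\in\mathcal A$. By (A.9)–(A.11), outside an event of probability at most $2/p$, every active $\widehat D_k$ exceeds $L_0t_n$ and no inactive one does. This proves (i).

The same conclusion holds for $\widehat\omega_k$ if $\omega_k\ge L_1t_n$ for all $k\in\mathcal A$. By Theorem 3.1, that condition follows from $D_k\ge Lt_n^\alpha$ when $L=L(a,b)$ is large enough. This proves (ii). □

*Proof of Theorem 3.4.* Put $v_0=c_0^2/4$ and $\beta=\{\gamma v_0/(2K_0)\}^{1/2}$. For large $n$, let $(X_1,Y)$ have the law given by Theorem 3.2(i) with $t=\beta^2t_n/2$. Add the other predictors as in the statement. Then $D_1\ge ct_n^\alpha$, where $c=c_0(\beta^2/2)^\alpha$. Since $\alpha<1$ and $t_n\to0$, Theorem 3.3(i) proves the assertion about $\widehat D_1$.

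We first bound $\widehat\omega_1$. The variance bound for a U-statistic of order two gives $\operatorname{Var}U_1\le2\omega_1/n$. This is $o(t_n^2)$ because $nt_n=\log p\to\infty$. Also $e_1=O_P(n^{-1/2})$ by Lemma A.3. Hence (A.10) yields
$$\widehat\omega_1\le\beta^2t_n/2+o_P(t_n).\tag{A.12}$$

Next fix $k\ge2$. Let $f_i=\widehat S_{X_k}(X_{ik})$ and $g_i=\widehat S_Y(Y_i)$, where the hats denote empirical versions. By the Cauchy–Schwarz inequality, $\widehat\omega_k\ge W_k^2$, where
$$W_k=\int\widehat\Delta_k\,d\widehat F_{X_k}\,d\widehat F_Y=\frac1n\sum_if_ig_i-\bar f\,\bar g.$$
For $i\le n/2$, put $c_i=\frac12(f_{2i-1}-f_{2i})(g_{2i-1}-g_{2i})$, and let $v=\sum c_i^2$. Then $|c_i|\le1/2$ and $v\le n$. Lemma A.3, applied to $-X_k$ and $-Y$, and Chebyshev's inequality give
$$\frac vn-\frac12\operatorname{Var}S_{X_k}(X_k)\operatorname{Var}S_Y(Y)\to0\quad\text{in probability}.$$
So $P(v\ge v_0n)\to1$. Write $\mathbf Y=(Y_1,\dots,Y_n)$. The event
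$$G_n=\{P(v\ge v_0n\mid\mathbf Y)\ge1/2\}$$
does not depend on $k$, and $P(G_n)\to1$.

Now interchange $X_{2i-1,k}$ and $X_{2i,k}$ with probability $1/2$, independently for each $i\le n/2$. This preserves the conditional law of the sample given $\mathbf Y$. It changes $nW_k$ into $R_0+\sum\varepsilon_ic_i$, where $R_0$ is a function of the original data and the $\varepsilon_i$ are independent symmetric signs. Given the original data, symmetry yields
$$P\Big(\Big|R_0+\sum\varepsilon_ic_i\Big|>u\Big)\ge P\Big(\sum\varepsilon_ic_i>u\Big).$$

Take $u=\beta\sqrt{n\log p}$. If $v\ge v_0n$, both conditions of Lemma A.4 hold for large $n$, because $p\to\infty$ and $t_n\to0$. Therefore, on $G_n$,
$$P(\widehat\omega_k>\beta^2t_n\mid\mathbf Y)\ge\tfrac12\,p^{-K_0\beta^2/v_0}=\tfrac12\,p^{-\gamma/2}.$$
Given $\mathbf Y$, the variables $\widehat\omega_2,\dots,\widehat\omega_p$ are independent and identically distributed. On $G_n$, the number of them exceeding $\beta^2t_n$ is thus binomial with mean at least $(p-1)p^{-\gamma/2}/2$. By Chebyshev's inequality, this number is at least $p^{1-\gamma}$ with probability tending to one. Together with (A.12), this proves the theorem. □
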